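# Exact Rates of Mini-Batch Non-Negative Bregman Divergence Minimization for Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *density ratio estimation* (DRE) by *Bregman divergence* (BD) minimization, a flexible model can lower its training loss without limit by placing spikes on the numerator sample. Kato and Teshima (2021) named this *train-loss hacking* and proposed a *non-negative correction* against it. We determine how much hacking survives the correction, and find that the answer depends on the size $m$ of the mini-batches in which it is applied. For unbounded models of pseudo-dimension $d$, put $\varepsilon=(d/n)\log(en/d)$. With the least-squares loss and outputs clipped after training, the worst-case squared error is of order $\varepsilon\sqrt{\min\{m,1/\varepsilon\}}+e^{-\Theta(m)}$. Correcting the whole sample at once therefore gives $\sqrt\varepsilon$, whereas batches of logarithmic size give $\varepsilon\sqrt{\log(1/\varepsilon)}$. We prove matching bounds for a general family of BDs. The hacking term is attained by ReLU networks with one hidden layer.

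## 1. Introduction

Density ratios are used for covariate shift adaptation (Shimodaira, 2000), outlier detection (Hido et al., 2011), and learning from positive and unlabeled data (PU learning; Nakajima and Sugiyama, 2021). Many estimators, including least-squares importance fitting (LSIF; Kanamori et al., 2009) and unnormalized Kullback–Leibler minimization (UKL; Nguyen et al., 2010), minimize an empirical BD (Sugiyama et al., 2012). For neural networks, this objective is often unbounded below. The D3RE method of Kato and Teshima (2021) replaces one of its terms by its positive part, following the non-negative PU risk of Kiryo et al. (2017).

The existing theory shows that this correction is harmless, but not that it helps. The error bounds of Kiryo et al. (2017), Lu et al. (2020), and Kato and Teshima (2021) assume a loss that is bounded over the hypothesis class, which rules out divergence from the start. They also assume that the corrected term is uniformly positive in the population, so that the correction is eventually inactive. Bounds of the same order hold without any correction. Later work on deep DRE reaches nearly minimax rates, even for unbounded ratios, but truncates the network during training (Xu et al., 2025).

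There is also a gap between the theory and the algorithm. The theory corrects the whole sample once, whereas the algorithm corrects every mini-batch. Kiryo et al. (2017) introduced the mini-batch objective as an upper bound that is easier to minimize.

We ask how much train-loss hacking survives the correction when nothing else restrains the model's output, and whether the two objectives differ in this respect. They differ polynomially, and the mini-batch objective is the better one. The correction acts as an implicit cap whose height is set by the batch size. Block sizes play a related role in robust risk minimization (Mathieu and Minsker, 2021).

We contribute (1) an oracle inequality for unbounded classes, on which the uncorrected objective can have infimum $-\infty$; (2) a lower bound for ReLU networks that matches it up to constants; and (3) the best rate over batch sizes, together with a setting of the existing hyperparameters that attains the minimax rate. To our knowledge, these are the first rates for the correction in the regime where it is needed.

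## 2. Problem setting

We observe independent samples $X_1,\dots,X_n\overset{\rm iid}{\sim}P$ (numerator) and $Y_1,\dots,Y_n\overset{\rm iid}{\sim}Q$ (denominator) on an arbitrary space $\mathcal X$.

**Basic assumption and goal.** Fix $0\le b<1<R$, and suppose that $r^*=dP/dQ$ exists and takes values in $[b,R]$. A hypothesis class $\mathcal H$ consists of functions $r:\mathcal X\to[b,\infty)$, with no upper bound or moment condition. The error of $r$ is
$$\mathcal E(r):=\|r\wedge R-r^*\|^2_{L^2(Q)}.$$
The output is clipped only after training, as in distribution-free regression (Györfi et al., 2002). Some clipping is needed, because a spike between data points is invisible to the training loss.

**Additional notation.** We write $Pg=\int g\,dP$, and $P_n,Q_n$ for the empirical measures. The pseudo-dimension of $\mathcal H$ is the VC dimension of its subgraphs. For $1\le d\le n$, let
$$\varepsilon_d:=\frac dn\log\frac{en}{d}\in(0,1].$$
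Positive constants $c,K$ may change from line to line. Unless stated otherwise, they depend only on $b,R$ and on $f,A,C,\lambda$ introduced below. Suprema and estimators are assumed measurable.

### 2.1. BD minimization

**Assumption 1.** The generator $f$ is $C^2$ on $[b,\infty)$ with $f''>0$. The function $\ell(t):=tf'(t)-f(t)+A$ tends to infinity, and the constant $A$ is chosen so that $\ell(b)\ge0$.

The empirical BD and the excess population BD are
$$\widehat{\rm BD}(r):=Q_n\ell(r)-P_nf'(r),\qquad \Delta(r):=Q\big[f(r^*)-f(r)-f'(r)(r^*-r)\big].$$
For bounded $r$, the mean of $\widehat{\rm BD}(r)-\widehat{\rm BD}(r^*)$ is $\Delta(r)$. Since $\ell'(t)=tf''(t)$, the function $\ell$ is strictly increasing, and
$$\frac{\ell(t)-\ell(s)}t\le f'(t)-f'(s)\le\frac{\ell(t)-\ell(s)}s\qquad(1\le s\le t).\tag{1}$$

### 2.2. Measuring train-loss hacking

Raise the model from $1$ at a numerator point until $\ell(r)$ has increased by $x$ there. This lowers $\widehat{\rm BD}$ by $\psi(x)/n$, where
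$$\psi(x):=f'(h(x))-f'(1),\qquad h(x):=\ell^{-1}(\ell(1)+x).$$
We have $\psi(0)=0$ and $\psi'=1/h$, so $\psi$ is increasing and concave, with $\psi(x)\le x$. If $\psi$ is unbounded, a single spike, which takes three ReLU units on the line, drives $\widehat{\rm BD}$ to $-\infty$.

Our rates are expressed through
$$\Gamma_m(\varepsilon):=\varepsilon\,\psi\big(\min\{m,1/\varepsilon\}\big).$$
Note that $\Gamma_m(\varepsilon_d)\ge\psi(1)\varepsilon_d$.

**Table 1.** Worst-case order of $\mathbb E\,\mathcal E(\hat r)$ from Theorem 3, with $\varepsilon=\varepsilon_d$. LSIF uses $b=0$, and UKL uses $0<b<CR$.

| Method | $f(t)$ | $\ell(t)$ | $\psi(x)$ | Full batch, $m=n$ | Best batch size, $m\asymp\log(1/\varepsilon)$ |
|---|---|---|---|---|---|
| LSIF | $(t-1)^2/2$ | $t^2/2$ | $\sqrt{1+2x}-1$ | $\sqrt\varepsilon$ | $\varepsilon\sqrt{\log(1/\varepsilon)}$ |
| UKL | $t\log t-t$ | $t$ | $\log(1+x)$ | $\varepsilon\log(1/\varepsilon)$ | $\varepsilon\log\log(1/\varepsilon)$ |

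## 3. The non-negative correction as an implicit cap

### 3.1. Mini-batch non-negative BD

Split each sample by index into $N=n/m$ batches of size $m$, discarding a remainder if necessary. Let $P^j,Q^j$ be the empirical measures of the $j$th batches. For $C\in(0,1)$ and $\lambda\ge1$, define
$$J_m(r):=\widehat{\rm BD}(r)+\frac\lambda N\sum_{j=1}^N\big(CP^j\ell(r)-Q^j\ell(r)\big)_+.\tag{2}$$
For $\lambda=1$, this equals
$$\frac1N\sum_{j=1}^N\big(Q^j\ell(r)-CP^j\ell(r)\big)_++P_n\big[C\ell(r)-f'(r)\big].$$
Up to an additive constant, this is the objective of D3RE with plain mini-batch gradient descent, and $J_n$ is the objective analyzed by Kato and Teshima (2021). Larger $\lambda$ gives the leaky and absolute-value corrections of Lu et al. (2020). Increasing $A$ introduces a tolerance like that of Kiryo et al. (2017).

Because $C\ell-f'$ is minimized at $1/C$, the objective $J_m$ is bounded below. We call $\hat r\in\mathcal H$ a *near-minimizer* if $J_m(\hat r)\le\inf_{\mathcal H}J_m+\varepsilon_d$.

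### 3.2. Motivation and intuition

A class of dimension $d$ can isolate a fraction of about $\varepsilon_d$ of the numerator sample from the denominator sample. Raising $\ell(r)$ by $x$ on those points gains $\varepsilon_d\psi(x)$. The full-batch correction sees only the average increase $\varepsilon_dx$, so it stays inactive until $x\asymp1/\varepsilon_d$. In a batch of size $m$, one point contributes $x/m$, and the correction is triggered once $x\asymp m$. This suggests a gain of $\Gamma_m(\varepsilon_d)$.

The following deterministic lemma makes the cap precise. Throughout, let $M:=\max\{8R,2/C\}$. For $H\ge M$, put
$$\widehat{\rm BD}^H(r):=\tfrac12Q_n\big[\ell(r)+\ell(r\wedge M)\big]-P_nf'(r\wedge H).$$
This agrees with $\widehat{\rm BD}$ when $r\le M$, and gives no reward for exceeding $H$.

**Lemma 1 (Implicit cap).** For every sample, every $r$, and every $H\ge M$:

- (a) $J_m(r)\ge\widehat{\rm BD}^H(r)$ if $\ell(H)\ge m\ell(M)/C$;
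- (b) $J_m(r)\ge\widehat{\rm BD}^H(r)-\ell(M)/(CH)$ for every $m$.

The proof is in Appendix A.

## 4. Theoretical analysis

### 4.1. Estimation error bound for unbounded models

The cost of small batches is the bias
$$\beta_m(r):=\mathbb E\big(CP^1\ell(r)-Q^1\ell(r)\big)_+.$$
Let $\alpha(r):=Q\ell(r)-CP\ell(r)$. If $r\le R'$ and $\alpha(r)>0$, Hoeffding's inequality gives, as in Kiryo et al. (2017),
$$\beta_m(r)\le\ell(R')\exp\Big(-\frac{m\,\alpha(r)^2}{2\ell(R')^2}\Big).\tag{3}$$

**Theorem 1 (Upper bound).** Under Assumption 1, let $\mathcal H$ have pseudo-dimension at most $d\le n$. Then
$$\mathbb E\Big(\widehat{\rm BD}(r^*)-\inf_{\mathcal H}J_m\Big)_+\le K\,\Gamma_m(\varepsilon_d),$$
and every near-minimizer satisfies
$$\mathbb E\,\mathcal E(\hat r)\le K\Big[\Gamma_m(\varepsilon_d)+\inf_{r\in\mathcal H,\ r\text{ bounded}}\big\{\Delta(r)+\beta_m(r)\big\}\Big].$$
If $r^*\in\mathcal H$ and $C<1/R$, then $\mathbb E\,\mathcal E(\hat r)\le K[\Gamma_m(\varepsilon_d)+e^{-cm}]$.

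See Appendix A for the proof. Positivity of $\alpha$ is needed at one comparator only. The uniform condition $\inf_{\mathcal H}\alpha>0$ of earlier work fails for LSIF as soon as $\mathcal H$ contains the zero function. The prescription $C<1/R$ can also be weakened to $\alpha(r^*)>0$, which for UKL reads $C<1/Q(r^*)^2$.

### 4.2. Lower bounds

**Assumption 2.** The function $\psi$ is unbounded, and there are $\gamma\in(0,1)$ and $K$ such that $\psi(ax)\le Ka^\gamma\psi(x)$ for all $a,x\ge1$.

This holds for LSIF and UKL. Let $\mathcal H_k$ consist of the functions $\max\{g,b\}$ on $[0,1]$, where $g$ is continuous and piecewise affine with at most $k$ knots. Equivalently, $g$ is a ReLU network with $k$ hidden units and an affine term. The pseudo-dimension of $\mathcal H_k$ is at most $2k+2$ (Appendix B).

**Theorem 2 (Hacking that survives the correction).** Under Assumptions 1 and 2, there are $c,K_0$, independent of $\lambda$, with the following property. Let $k$ be even, $d=2k+2$, and $\min\{k,m,n/k\}\ge K_0$. Let $Q$ be uniform on $[0,1]$. Then there is a density ratio $r^*\in\mathcal H_k$ with values in $[b,R]$ such that, with probability at least $1/2$,
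$$\inf_{\mathcal H_k}J_m\le\widehat{\rm BD}(r^*)-c\,\Gamma_m(\varepsilon_d)$$
and every near-minimizer has $\mathcal E(\hat r)\ge c\,\Gamma_m(\varepsilon_d)$.

The proof is in Appendix B. It shows that the network gains more by spending its units on spikes than by fitting $r^*$, so clipping afterwards does not repair the damage. The spikes never activate the correction, so a larger $\lambda$ does not help either.

The bias term is also unavoidable.

**Proposition 1 (Bias).** Under Assumption 1, suppose $r^*\ge r_->b$, and let constants depend on $r_-$. If $\beta_m(r^*)\ge K/\sqrt n$, there is a two-element class containing $r^*$ on which the minimizer of $J_m$ has $\mathcal E(\hat r)\ge c\,\beta_m(r^*)^2$ with probability at least $1/2$.

Since $\beta_m(r^*)\ge-\alpha(r^*)$, no batch size guarantees consistency for such a ratio when $\alpha(r^*)<0$.

### 4.3. Exact rate and choice of the batch size

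Let $\mathfrak R_m$ be the supremum of $\mathbb E\,\mathcal E(\hat r)$ over all $(P,Q)$ satisfying the basic assumption, all classes $\mathcal H\ni r^*$ of pseudo-dimension at most $d$, and all near-minimizers of $J_m$.

**Theorem 3 (Exact rate).** Under Assumptions 1 and 2, let $d$ and $n/d$ exceed a sufficiently large constant, and write $\varepsilon=\varepsilon_d$.

- (i) If $\ell(b)<C\ell(R)$ and $C<1/R$, then for every $m$,
$$c\big[\Gamma_m(\varepsilon)+e^{-Km}\big]\le\mathfrak R_m\le K\big[\Gamma_m(\varepsilon)+e^{-cm}\big].$$
The best order over $m$ is $\varepsilon\,\psi(\log(1/\varepsilon))$. It is attained when $m$ is a sufficiently large constant multiple of $\log(1/\varepsilon)$.
- (ii) If $\ell(b)\ge C\ell(R)$, then $c\,\Gamma_m(\varepsilon)\le\mathfrak R_m\le K\,\Gamma_m(\varepsilon)$ for every $m$.
- (iii) Every estimator, of whatever form, has worst-case expected error at least $c\varepsilon$ over these problems.

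Proposition 1 and Theorem 3 are proved in Appendix C. The published LSIF objective falls under (i). Case (ii) can always be arranged by increasing $A$. With this tolerance and a constant batch size, D3RE attains the minimax order $\varepsilon$.

**Remark 1 (Reshuffling).** If the batches are redrawn in each epoch, the objective is the average of $J_m$ over data-independent partitions. Theorem 1 holds unchanged for this average. Theorem 2 holds, with constants depending on $\lambda$, when $m\le\varepsilon_d^{-1/2}$ or $m\ge\varepsilon_d^{-1}\log(1/\varepsilon_d)$, and trivially when $m=n$. In particular, the rates at the two batch sizes in Table 1 are unchanged. See Appendix D.

## 5. An exactly solvable example

The dependence on $m$ already appears in a linear model with one parameter. For LSIF with $\lambda=1$, the loss of a batch is $\max\{Q^j\ell(r),CP^j\ell(r)\}-P^j(r-1)$, so $J_m$ is then convex and easy to minimize.

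Let $P=Q$, let $n\ge2$, and let $S$ be a set of probability $1/n$. Consider
$$r_\theta=1+\theta(1+w\mathbf 1_S),\quad\theta\ge0,\qquad w=\sqrt{n\,\psi(\kappa m)},\quad\kappa=\frac{1-C}{2C}.$$
With probability $(1-1/n)^{2n-1}\ge1/(4e)$, the set $S$ contains exactly one $X_i$ and no $Y_i$. On this event,
$$\widehat{\rm BD}(r_\theta)=\tfrac12+\tfrac12\theta^2-\theta w/n,$$
which is minimized at $\hat\theta=w/n$.

For $0\le\theta\le\hat\theta$, the value of $r_\theta$ on $S$ is at most $1+w^2/n=\sqrt{1+2\kappa m}$ times its value elsewhere. Hence $CP^j\ell(r_\theta)\le C(1+2\kappa)Q^j\ell(r_\theta)=Q^j\ell(r_\theta)$ in every batch, and the correction vanishes. Since $J_m\ge\widehat{\rm BD}$, the unique minimizer of $J_m$ is $\hat\theta$.

The estimate is therefore wrong by $\hat\theta\asymp m^{1/4}n^{-1/2}$ everywhere outside $S$. For $m=n$, its squared error is of order $n^{-1/2}$. On that same model, Theorem 1 gives $O(n^{-1}\log^{3/2}n)$ for batches of size $K\log n$. The gradient-ascent heuristic of D3RE is never triggered between the true parameter and $\hat\theta$.

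## 6. Deep DRE without output constraints

As an application, let $\mathcal X=[0,1]^D$, let $r^*$ lie in a fixed ball of $W^{s,\infty}$ for an integer $s\ge1$, and suppose $\alpha(r^*)>0$. We use two published results.

- Some ReLU architecture of depth $O(\log(1/\delta))$ with $O(\delta^{-D/s}\log(1/\delta))$ weights approximates every function in this ball uniformly within $\delta$ (Yarotsky, 2017, Theorem 1).
- ReLU networks with $W$ weights and depth $L$ have pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019).

Let $\mathcal H$ consist of the functions $\max\{g,b\}$, where $g$ ranges over this architecture with unrestricted weights.

**Corollary 1.** Take LSIF or UKL, $m=\lceil\log^2n\rceil$, and $\delta=(\log^5n/n)^{s/(2s+D)}$. Every near-minimizer satisfies
$$\mathbb E\,\mathcal E(\hat r)=O\big((\log^5n/n)^{2s/(2s+D)}\big).$$

*Proof.* We have $d=O(\delta^{-D/s}\log^3n)$ and $\psi(m)=O(\log n)$, so $\Gamma_m(\varepsilon_d)=O(\delta^2)$. A uniform $\delta$-approximation $r$ of $r^*$ has $\Delta(r)=O(\delta^2)$ and, for large $n$, $\alpha(r)\ge\alpha(r^*)/2$. By (3), $\beta_m(r)=o(1/n)$. Apply Theorem 1. ∎

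This is the minimax rate of smooth density estimation up to logarithms (Tsybakov, 2009). Training uses no weight decay, norm constraint, or upper truncation.

## 7. Conclusion

The non-negative correction reduces train-loss hacking from an infinite amount to order $\Gamma_m(\varepsilon_d)$, and no further in the worst case. The batch size is thus a regularization parameter, and the full-batch objective can be polynomially worse than the one used in practice.

Our results concern near-minimizers with $d\le n$. They do not describe optimization trajectories, interpolating networks, or the gradient-ascent heuristic in general. In this regime, explicitly capping the model at a valid bound also attains order $\varepsilon_d$, by (5) below.

## Appendix A. Proof of Theorem 1

We use the following bound, which separates the complexity of the class from that of its spikes. The separation is needed for Theorem 2.

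**Proposition 2.** Under Assumption 1, let $\mathcal H$ have pseudo-dimension at most $d$. Suppose that for each $t\ge M$, the sets $\{r>t\}$, $r\in\mathcal H$, have VC dimension at most $v$, where $1\le v\le d\le n$. Then there is a random variable $Z\ge0$ with $\mathbb EZ\le K[\varepsilon_d+\Gamma_m(\varepsilon_v)]$ such that
$$J_m(r)-\widehat{\rm BD}(r^*)\ge c\,\mathcal E(r)-Z\qquad\text{for all }r\in\mathcal H.\tag{4}$$
Neither $Z$ nor the constants depend on $\lambda$ or on the partition into batches.

*Proof of Theorem 1.* Proposition 2 applies with $v=d$ and gives the first claim. For bounded $r\in\mathcal H$, it also gives
$$c\,\mathcal E(\hat r)\le J_m(r)-\widehat{\rm BD}(r^*)+\varepsilon_d+Z.$$
The right side has mean $\Delta(r)+\lambda\beta_m(r)+\varepsilon_d+\mathbb EZ$, which proves the second claim.

If $C<1/R$, then $\alpha(r^*)\ge(1-CR)Q\ell(r^*)$. With $t=(1+b)/2$, we have $1=Qr^*\le t+R\,Q(r^*>t)$, so $Q\ell(r^*)\ge\ell(t)(1-t)/R>0$. The last claim follows from (3). ∎

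### A.1. Proof of Lemma 1

It suffices to take $\lambda=1$, for which $J_m(r)$ is the average over $j$ of
$$\max\{Q^j\ell(r),CP^j\ell(r)\}-P^jf'(r).$$
Put $u=(\ell(r)-\ell(H))_+$. By (1), $f'(r)\le f'(r\wedge H)+u/H$. We therefore only need to compare
$$G_j:=\max\{Q^j\ell(r),CP^j\ell(r)\}-P^ju/H\quad\text{with}\quad F_j:=\tfrac12Q^j[\ell(r)+\ell(r\wedge M)].$$

(a) If $P^ju=0$, then $G_j\ge Q^j\ell(r)\ge F_j$. Otherwise, some numerator point of the batch has $r>H$, so
$$P^j\ell(r)\ge\ell(H)/m+P^ju\ge\ell(M)/C+P^ju.$$
Bounding the maximum below by the average gives
$$G_j\ge\tfrac12Q^j\ell(r)+\tfrac12\ell(M)+(C/2-1/H)P^ju\ge F_j.$$

(b) Let $\theta=1/(CH)\le1/2$. The maximum is at least $(1-\theta)Q^j\ell(r)+P^j\ell(r)/H$, and $u\le\ell(r)$. Hence
$$G_j\ge(1-\theta)Q^j\ell(r)\ge\tfrac12Q^j\ell(r)+(\tfrac12-\theta)Q^j\ell(r\wedge M)\ge F_j-\theta\ell(M).\qquad∎$$

### A.2. Bounding the empirical deviations

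The next lemma is a standard use of offset symmetrization (Liang et al., 2015).

**Lemma 2.** Let $\mathcal G$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $d\le n$. Let $\mu_n$ be the empirical measure of $n$ independent draws $\xi_i$ from $\mu$. For $\eta\in(0,1]$ and a universal $K$,
$$\mathbb E\sup_{g\in\mathcal G}\big(|(\mu_n-\mu)g|-\eta\,\mu g^2\big)_+\le K\varepsilon_d/\eta.$$

*Proof.* Let $\mathcal G'=\mathcal G\cup(-\mathcal G)\cup\{0\}$ and $\phi_g=g+\eta g^2/2$. Then
$$(\mu_n-\mu)g-\eta\mu g^2=(\mu_n-\mu)\phi_g-\tfrac\eta2(\mu_n+\mu)g^2.$$
Introducing an independent copy of the sample and random signs $\sigma_i$ bounds the expectation in the lemma by
$$2\,\mathbb E\sup_{g\in\mathcal G'}\frac1n\sum_i\big[\sigma_i\phi_g(\xi_i)-\tfrac\eta2g(\xi_i)^2\big].$$

Condition on the sample. By Haussler (1995), $\mathcal G$ has an $L^1(\mu_n)$ $\delta$-net of size at most $e(d+1)(4e/\delta)^d$. With $\delta=d/n$, we obtain a net of $\mathcal G'$ of log-size at most $Kn\varepsilon_d$. Each summand is $3$-Lipschitz in $g(\xi_i)$, so passing to the net changes the supremum by at most $3d/n$.

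Since $|\phi_g|\le\frac32|g|$, the choice $a=4\eta/9$ gives
$$\mathbb E_\sigma\exp\Big(a\sum_i\big[\sigma_i\phi_g(\xi_i)-\tfrac\eta2g(\xi_i)^2\big]\Big)\le\exp\Big(\big(\tfrac98a^2-\tfrac{a\eta}2\big)\sum_ig(\xi_i)^2\Big)=1.$$
The expected maximum over the net is thus at most its log-size divided by $an$. ∎

### A.3. Proof of Proposition 2

Write $\bar r=r\wedge M$. Then $\widehat{\rm BD}^H(r)=\widehat{\rm BD}(\bar r)-T_H(r)$, where
$$T_H(r):=P_n[f'(r\wedge H)-f'(\bar r)]-\tfrac12Q_n[\ell(r)-\ell(\bar r)].$$

**The part below $M$.** We have
$$\widehat{\rm BD}(\bar r)-\widehat{\rm BD}(r^*)=\Delta(\bar r)+(Q_n-Q)[\ell(\bar r)-\ell(r^*)]-(P_n-P)[f'(\bar r)-f'(r^*)].$$
On $[b,M]$, the function $f$ is strongly convex, and $\ell,f'$ are Lipschitz. Thus $\Delta(\bar r)\ge c\,Q(\bar r-r^*)^2$, and both bracketed functions are bounded in absolute value by $K|\bar r-r^*|$.

Monotone composition and subtraction of a fixed function do not increase the pseudo-dimension. Apply Lemma 2 to the two rescaled classes with a small constant $\eta$, using $P\le RQ$. Since $Q(\bar r-r^*)^2\ge\mathcal E(r)$, we obtain, for all $r\in\mathcal H$,
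$$\widehat{\rm BD}(\bar r)-\widehat{\rm BD}(r^*)\ge c\,\mathcal E(r)-Z_1,\qquad Z_1\ge0,\quad\mathbb EZ_1\le K\varepsilon_d.\tag{5}$$

**The part above $M$.** Since $\ell'(t)=tf''(t)$ and $M\ge8R$,
$$T_H(r)\le\int_M^Hf''(t)\big[P_n(r>t)-\tfrac t2Q_n(r>t)\big]dt\le\int_M^Hf''(t)W_t\,dt=:Z_2,$$
where $W_t:=\sup_{r\in\mathcal H}\big(P_n(r>t)-4R\,Q_n(r>t)\big)_+$. For any set $S$,
$$P_n(S)-4R\,Q_n(S)\le[P_n(S)-2P(S)]+4R\big[\tfrac12Q(S)-Q_n(S)\big].$$
Lemma 2 for indicators, with $\eta=1$ and $\eta=1/2$, gives $\mathbb EW_t\le K\varepsilon_v$. Therefore $\mathbb EZ_2\le K\varepsilon_v[f'(H)-f'(1)]$.

**Choice of $H$.** Let $x=\min\{m,1/\varepsilon_v\}\ge1$, and define $H\ge M$ by $\ell(H)=x\ell(M)/C$. By concavity,
$$f'(H)-f'(1)=\psi(\ell(H)-\ell(1))\le K\psi(x),$$
so $\mathbb EZ_2\le K\Gamma_m(\varepsilon_v)$.

If $x=m$, Lemma 1(a) gives (4) with $Z=Z_1+Z_2$. If $x=1/\varepsilon_v$, use Lemma 1(b) and add $\ell(M)/(CH)$ to $Z$. Since $\ell(H)-\ell(1)\ge x\ell(M)(1/C-1)$, inequality (1) yields
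$$\frac1H\le\frac{f'(H)-f'(1)}{\ell(H)-\ell(1)}\le\frac{K\psi(x)}x=K\Gamma_m(\varepsilon_v).\qquad∎$$

## Appendix B. Proof of Theorem 2

We first check the pseudo-dimension. If $v$ points are shattered, the two alternating patterns give functions $g,g'$ whose difference strictly alternates in sign on those points. The difference then has at least $v-1$ affine pieces. It has at most $2k+1$, so $v\le2k+2$.

Write $\varepsilon=\varepsilon_d$ and $\Gamma=\Gamma_m(\varepsilon)$. Below, $o(1)$ tends to zero as $K_0\to\infty$, uniformly in $k,m,n$. Assumption 2 gives
$$\varepsilon/\Gamma=o(1),\qquad\Gamma\le K\varepsilon^{1-\gamma}=o(1).$$

Divide $[0,1]$ into $k$ equal *cells*. On the $i$th cell, rescaled to $[0,1]$, let $z(y)=(-1)^i(1-|2y-1|)$. The function $z$ has mean zero, and its only knots are the $k$ cell centers. We take $r^*=1+\delta z$ and use two lemmas, proved afterwards.

**Lemma 3 (Undetected spikes).** There is $c_1>0$ such that, for every $\delta\le1/4$, with probability $1-o(1)$ some $r^\sharp\in\mathcal H_k$ satisfies $J_m(r^\sharp)\le\widehat{\rm BD}(1)-c_1\Gamma$.

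**Lemma 4 (Accurate networks have few spikes).** Let $0<\delta\le\frac14\min\{1-b,R-1\}$ and $\eta\in(0,1)$. If $r\in\mathcal H_k$ has $\mathcal E(r)\le10^{-6}\eta\delta^2$, then for each $t\ge M$, the set $\{r>t\}$ is a union of at most $2\eta k+2$ intervals.

*Proof of Theorem 2.* The variable $\widehat{\rm BD}(1)-\widehat{\rm BD}(r^*)$ has mean at most $K\delta^2$ and variance at most $K\delta^2/n$. With probability at least $0.9$, it is therefore at most $K(\delta^2+1/n)$. Set $\delta^2=c_2\Gamma$ with $c_2$ small. For large $K_0$, Lemma 3 shows that, with probability at least $0.8$,
$$\inf_{\mathcal H_k}J_m\le\widehat{\rm BD}(r^*)-\tfrac34c_1\Gamma.\tag{6}$$

For $\eta<1/3$, consider the deterministic class $\mathcal H'=\{r\in\mathcal H_k:\mathcal E(r)\le10^{-6}\eta\delta^2\}$. By Lemma 4, its superlevel sets at levels $t\ge M$ have VC dimension at most $4\eta k+4\le v:=\lfloor5\eta k\rfloor$, provided $K_0\ge5/\eta$. Since $v\le3\eta d$, we have $\varepsilon_v/\varepsilon\le3\eta\log(e/(3\eta))$. Assumption 2 gives
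$$\Gamma_m(\varepsilon_v)\le K(\varepsilon_v/\varepsilon)^{1-\gamma}\,\Gamma.$$

Choose $\eta$ small and then $K_0$ large. Proposition 2 applied to $\mathcal H'$, together with Markov's inequality, shows that with probability at least $0.9$,
$$\inf_{\mathcal H'}J_m\ge\widehat{\rm BD}(r^*)-\tfrac14c_1\Gamma.\tag{7}$$
For large $K_0$ we also have $\varepsilon<c_1\Gamma/2$. On the events (6) and (7), no near-minimizer lies in $\mathcal H'$, so each has error greater than $10^{-6}\eta c_2\Gamma$. ∎

### B.1. Proof of Lemma 3

Let
$$L=\lceil\tfrac1{10}\log(n/k)\rceil,\qquad k'=\lfloor k/4\rfloor,\qquad G=\lfloor n/L\rfloor.$$
Then $Lk'/n\asymp\varepsilon$. Divide $[0,1]$ into $G$ equal *slots*. Call a slot *usable* if it contains no $Y_i$ and between $L/2$ and $2L$ of the $X_i$.

**There are many usable slots.** A slot contains no $Y_i$ with probability $(1-1/G)^n\ge e^{-2L}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $Ge^{-2L}/2$ of them occur with probability $1-o(1)$.

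The number of $X_i$ in a slot is binomial with mean in $[0.7L,1.3L]$, so it lies in $[L/2,2L]$ with probability $1-O(1/L)$. The two samples are independent. By Markov's inequality, with probability $1-o(1)$ there are at least $Ge^{-2L}/4$ usable slots. Since $\log(4e^2)<3.4$, for large $K_0$ we have
$$k4^L\le Ge^{-2L}/4,\qquad2Lk4^L\le n/2.$$

**Some $k'$ of them are spread evenly over the batches.** Condition on the $Y_i$ and on the unordered set of the $X_i$. The indices of the numerator points then form a uniform random permutation. Let $\tau=\lceil8Lk'/N\rceil$.

Examine up to $k4^L$ usable slots in order, revealing the indices of their points one at a time. Call a batch *full* if it holds $\tau$ revealed points from accepted slots and the current slot. Reject the current slot as soon as a new point falls into a full batch, and accept it if none does. Stop after $k'$ acceptances.

At any time, at most $2Lk'/\tau\le N/4$ batches are full, and they contain at most $n/4$ indices. At least $n/2$ indices remain unrevealed. Each point therefore avoids the full batches with conditional probability at least $1/2$, and each slot is accepted with conditional probability at least $4^{-L}$. A $\mathrm{Bin}(k4^L,4^{-L})$ variable is at least $k'$ with probability $1-o(1)$. With that probability, we obtain $k'$ usable slots whose union contains at most $\tau$ points of each batch.

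**The network.** Put
$$x=\frac{(1-C)\ell(1)\,m}{C\tau}\ \ge\ c\min\{m,1/\varepsilon\}.$$
Let $r^\sharp=1$ outside the accepted slots. Inside each of them, let $r^\sharp$ be a trapezoid, with four knots, that equals $h(x)$ at all the numerator points. Then $r^\sharp\in\mathcal H_k$, and in every batch
$$CP^j\ell(r^\sharp)\le C\ell(1)+Cx\tau/m=\ell(1)=Q^j\ell(r^\sharp).$$
The correction vanishes, so by concavity of $\psi$,
$$J_m(r^\sharp)=\widehat{\rm BD}(r^\sharp)\le\widehat{\rm BD}(1)-\frac{Lk'}{2n}\psi(x)\le\widehat{\rm BD}(1)-c_1\Gamma.\qquad∎$$

### B.2. Proof of Lemma 4

Write $r=\max\{g,b\}$. Call a cell *bad* if it contributes at least $10^{-6}\delta^2/k$ to $\mathcal E(r)$, and *good* otherwise. The number $B$ of bad cells is at most $\eta k$.

Rescale a good cell to $[0,1]$. The set where $|r\wedge R-r^*|>\delta/100$ has measure less than $1/100$. Off this set, $r\wedge R$ lies in $(b,R)$ and hence equals $g$. Thus every interval of length $1/100$ contains a point where $|g-r^*|\le\delta/100$.

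Choose such points in $[0.25,0.26]$, $[0.495,0.505]$, and $[0.74,0.75]$. With the sign of the cell, $\pm(g-1)/\delta$ is at most $0.53$ at the outer two points and at least $0.98$ at the middle one. So $g$ has a knot in $(1/4,3/4)$.

Call the cell *clean* if this is its only interior knot. In a clean cell, each of the two affine pieces contains two points at least $1/5$ apart with $|g-1|\le2\delta$. The slopes are then at most $20\delta$ in absolute value, and $g\le1+22\delta<M$ on the cell.

Let $k_1$ and $k_2$ count the clean cells and the other good cells. Counting knots gives $k_1+2k_2\le k=k_1+k_2+B$, so $k_2\le B$. Hence at most $k-k_1\le2\eta k$ knots lie outside the interiors of clean cells. For $t\ge M$, each component of $\{r>t\}=\{g>t\}$ contains one of these knots or an endpoint of $[0,1]$. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Write $\beta=\beta_m(r^*)\le\ell(R)$. For $s>0$ below a small constant, define $r_s\le r^*$ by $\ell(r_s)=(1-s)\ell(r^*)$. Then $r_s\ge(b+r_-)/2$ and $\mathcal E(r_s)\ge cs^2$.

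The derivative of $f'\circ\ell^{-1}$ is $1/\ell^{-1}$, so $f'(r_s)\ge f'(r^*)-s\ell(r^*)/r^*-Ks^2$. The correction is positively homogeneous in $\ell(r)$. Therefore $J_m(r_s)-J_m(r^*)\le-sV+Ks^2$, where
$$V=Q_n\ell(r^*)-P_n\frac{\ell(r^*)}{r^*}+\frac\lambda N\sum_j\big(CP^j\ell(r^*)-Q^j\ell(r^*)\big)_+.$$
The first two terms have equal means, so $\mathbb EV=\lambda\beta$. Changing one observation changes $V$ by at most $K/n$, so the Efron–Stein inequality gives $\operatorname{Var}V\le K/n$.

If $\beta\sqrt n$ exceeds a large constant, then $V\ge\beta/2$ with probability at least $1/2$. Take $s=c\beta$ with $c$ small. On this event, $r_s$ is the unique minimizer over $\{r^*,r_s\}$. ∎

*Proof of Theorem 3.* Let $k$ be the largest even integer with $d':=2k+2\le d$. Then $\varepsilon/2\le\varepsilon_{d'}\le\varepsilon$, and so $\Gamma_m(\varepsilon_{d'})\ge\Gamma_m(\varepsilon)/2$.

**Part (iii).** Take $Q$ uniform, and use $L,k',G$ and the slots of Appendix B.1. Let $z_i$ vanish outside slot $i$ and linearly interpolate the values $0,1,-1,0$ at relative positions $0,\frac14,\frac34,1$ inside it. For a set $S$ of $k'$ slots and a small constant $\delta$, the function $r_S=1+\delta\sum_{i\in S}z_i$ is a density ratio in $\mathcal H_k$ with values in $[b,R]$.

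Since $G\ge4k'$, there is a family of such sets with pairwise symmetric differences at least $k'/2$ and log-cardinality at least $0.2k'\log(G/k')\ge0.2k'L$ (Massart, 2007, Lemma 4.10). The corresponding squared $L^2(Q)$ distances are at least $\delta^2k'/(6G)\ge c\varepsilon$. The Kullback–Leibler divergence of the data under $r_S$ from the data under $P=Q$ is at most $nQ(r_S-1)^2\le\delta^2k'L$. For small $\delta$, Fano's inequality proves (iii).

**Parts (i) and (ii).** Theorem 2 gives $\mathfrak R_m\ge c\Gamma_m(\varepsilon)$ for $m\ge K_0$. For $m<K_0$, we have $\Gamma_m(\varepsilon)\le K\varepsilon$, and the same bound follows from (iii). The upper bounds follow from Theorem 1, noting that $\beta_m(r^*)=0$ when $\ell(b)\ge C\ell(R)$. This proves (ii).

For the remaining lower bound in (i), choose $r_-\in(b,1)$ with $\ell(r_-)<C\ell(R)$. Take a two-point space on which $r^*$ has the values $r_-$ and $R$. Then
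$$\beta_m(r^*)\ge\big(C\ell(R)-\ell(r_-)\big)\big[P(r^*=R)\,Q(r^*=r_-)\big]^m\ge e^{-Km}.$$
If $\beta_m(r^*)\ge K/\sqrt n$, Proposition 1 gives $\mathfrak R_m\ge c\beta_m(r^*)^2$. Otherwise $\beta_m(r^*)^2\le K/n\le K\Gamma_m(\varepsilon)$, and the same conclusion holds.

It remains to optimize over $m$. If $m\le c\log(1/\varepsilon)$ with $c$ small, then $e^{-Km}\ge\sqrt\varepsilon\ge c\,\varepsilon\psi(\log(1/\varepsilon))$. For larger $m$, concavity gives $\Gamma_m(\varepsilon)\ge c\,\varepsilon\psi(\log(1/\varepsilon))$. If $m$ is a sufficiently large constant multiple of $\log(1/\varepsilon)$, then $e^{-cm}\le\varepsilon$ and $\Gamma_m(\varepsilon)\le K\varepsilon\psi(\log(1/\varepsilon))$. ∎

## Appendix D. Reshuffled mini-batches

The right side of (4) does not involve the partition, and the mean of the correction at a fixed $r$ is $\lambda\beta_m(r)$ for every partition. Proposition 2 and Theorem 1 therefore hold after averaging over partitions.

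In Theorem 2, only Lemma 3 changes. Take the first $k'$ usable slots. Conditionally on the $Y_i$ and the unordered $X_i$, the number $T$ of their points in any given batch is hypergeometric with mean $\mu\le Km\varepsilon$. Define $x$ and $r^\sharp$ as before, for a value $\tau\ge1$ chosen below. The averaged correction at $r^\sharp$ has conditional mean at most $K\,\mathbb E(T-\tau)_+$.

- If $m\le\varepsilon^{-1/2}$, take $\tau=1$. Then $\mathbb E(T-1)_+\le\mathbb E\,T(T-1)\le\mu^2\le K\varepsilon$.
- If $m\ge\varepsilon^{-1}\log(1/\varepsilon)$, take $\tau=2\mu+\log(1/\varepsilon)\le Km\varepsilon$. A hypergeometric variable is dominated in convex order by the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence $\mathbb E(T-\tau)_+\le e^{-\tau}\mathbb Ee^T\le e^{2\mu-\tau}=\varepsilon$.

In both cases $x\ge c\min\{m,1/\varepsilon\}$. Since $\varepsilon/\Gamma=o(1)$, Markov's inequality shows that, with probability $1-o(1)$, the correction cancels at most half of the gain. Lemma 3 thus holds with a smaller $c_1$, and the rest of the proof is unchanged. ∎
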